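# A Short Proof of the $n^{-1/3}$ Threshold for the Coin Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A read-once branching program sees $n$ independent tosses of a coin whose probability of heads is $\frac12+\beta$ or $\frac12-\beta$, and must tell which with error at most $1/3$. Braverman, Garg and Zamir proved that, for every constant $\epsilon>0$ and all large $n$, width $O(\log n)$ suffices when $\beta\ge n^{-1/3+\epsilon}$, while width $\Omega(n^{3\epsilon})$ is necessary when $\beta\le n^{-1/3-\epsilon}$.

We give short, self-contained proofs of both bounds. For the upper bound, we keep their recursive design but allow each subroutine to abstain. One level of recursion then raises the odds of the two answers to an exact power. For the lower bound, we apply Hölder's inequality to two estimates on one martingale. This shows that the acceptance probability of a read-once program with $s$ nodes, as a function of the probability of heads, has slope $O(s^{1/3})$ on $[\frac14,\frac34]$. The mass-moving games of the original proof, and the reductions to them, are not needed.

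## 1 Introduction

**The coin problem.** A coin has bias $\beta$ in an unknown direction, and we must find the direction from $n$ tosses. Counting heads succeeds once $\beta\gg n^{-1/2}$, but the counter takes polynomially many values. The question is how many memory states are really needed when the tosses arrive one at a time and a clock is available for free. This number is the width of a read-once branching program (ROBP).

**Prior results.** Brody and Verbin [BV10] and Steinberger [Ste13] showed that a polynomially small bias requires width $\Omega(\log n/\log\log n)$. Valiant's amplifying formulas [Val84] give width $O(\log n)$ down to a bias of about $n^{-0.306}$. Braverman, Garg and Woodruff [BGW20] showed that computing the majority of uniform bits with probability $0.999$ requires polynomial width. Braverman, Garg and Zamir [BGZ21] then located the jump from logarithmic to polynomial width at $\beta=n^{-1/3}$. Theirs is the theorem reproved here.

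The lower bound of [BGZ21] has three stages. The program is turned into a game in which mass is split and merged on a line. The merges are then eliminated. Finally, the splits are counted by following many random particles. The authors ask whether an energy function could do the counting.

For the last stage, such a function appears in the work of Paterson, Peres, Thorup, Winkler and Zwick on the overhang problem [PPTWZ09, Lemma 5.10]. They compare the second moment of a distribution with its *spread*, which is half the expected distance between two independent samples. Florescu, Peres and Rácz [FPR18, Sections 2.3–2.4] give a brief version for games with splits only. The simplest earlier route that we know combines this comparison with [BGZ21]. It still has to construct the game and dispose of the merges.

| Task | [BGZ21] | With [PPTWZ09, FPR18] | This paper |
|---|---|---|---|
| Pass from program to game | Posteriors and rounding | Posteriors | Not needed |
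| Eliminate merges | Exchange argument | Exchange argument, or an order on distributions | Not needed |
| Obtain the cubic bound | Particles, inclusion–exclusion, random-walk estimates | Second moment and spread | Second moment and spread |
| Analyze the upper bound | Stirling and Chernoff bounds, two ranges of bias, a final majority | Unchanged | One identity and one second moment |

**New proof of the upper bound.** We borrow the design of [BGZ21]: a random walk between two barriers is composed with itself, and the clock stands in for the walk's position during recursive calls. Our change is that a walk which reaches neither barrier outputs $0$. The amplification then has an exact formula, valid for every bias.

**New proof of the lower bound.** We borrow the comparison of second moment and spread from [PPTWZ09]. Our change is to apply it to the *probability of eventual acceptance* under a single coin, where [BGZ21] follow the posterior probability of the bias. The comparison then runs on the program itself and bounds the derivative of its acceptance probability.

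**Main theorems.** Both statements are due to [BGZ21], apart from the explicit constants. The terms are defined in Section 3.

**Theorem 1.1.** *Fix $\epsilon\in(0,\frac13)$ and $\gamma\in(0,1)$. For all sufficiently large $n$, there is an ROBP of length $n$ and width $O_{\epsilon,\gamma}(\log n)$ that solves the coin problem with error at most $\gamma$ for every $\beta\in[n^{-1/3+\epsilon},\frac12]$.*

**Theorem 1.2.** *A read-once program with advantage $\delta>0$ at bias $\beta\in(0,\frac12]$ has size at least $\big(\frac{\delta}{4\beta}\big)^3$. In particular, for $\epsilon>0$, an ROBP of length $n$ that solves the coin problem with error at most $\frac13$ for some $0<\beta\le n^{-1/3-\epsilon}$ has width at least $n^{3\epsilon}/1728$.*

**Other related work.** Agrawal [Agr19] relates coin theorems to Fourier bounds. Versions of the problem have also been studied in the broadcast model [KJ26] and in two-player communication [DS26].

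## 2 Proof Overview

### 2.1 Overview of the Upper Bound

Suppose a subroutine outputs $1$, $-1$ or $0$, where $0$ means that it abstains. Use repeated calls as the steps of a walk with barriers at $\pm k$. Report the barrier that is reached, and abstain if none is reached in $O(k^2)$ steps. By reflection, the odds of $1$ against $-1$ are raised to exactly the $k$th power.

To avoid storing the position during a call, each step reserves a separate block of input for each possible position. One level therefore multiplies the length by $O(k^3)$, multiplies the log-odds by $k$, and adds $O(k)$ to the width. A large constant $k$ brings the exponent arbitrarily close to $1/3$.

### 2.2 Overview of the Lower Bound

A posterior probability depends on the past. Edges entering the same node may carry different posteriors, and averaging them is what creates the merges in [BGZ21]. The probability of eventual acceptance depends only on the current node, so there is nothing to average.

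Let $q_v$ be the probability of visiting node $v$, and let $d_v$ be the difference between the acceptance probabilities of its two successors. The slope of the program's acceptance probability is $\sum_v q_vd_v$. For a nearly fair coin, the variance of one execution gives $\sum_v q_vd_v^2=O(1)$. The distance between two independent executions gives $\sum_v q_v^2|d_v|=O(1)$. Since
$$(q_v|d_v|)^3=(q_vd_v^2)\cdot(q_v^2|d_v|)\cdot 1,$$
Hölder's inequality bounds the slope by $O(s^{1/3})$ for a program of size $s$.

### 2.3 Outline of the paper

Section 3 fixes the model. Sections 4 and 5 prove Theorems 1.1 and 1.2. They are independent of each other and rely on none of the cited results.

## 3 Preliminaries

A $\mathrm{Ber}(p)$ bit equals $1$ with probability $p$ and $-1$ otherwise.

**Definition 3.1.** A *read-once program* on $x\in\{-1,1\}^n$ is a finite directed acyclic graph with a start node. Each sink carries an output. Each other node $v$, called *internal*, reads one input bit and moves to a node $v^+$ or $v^-$ according to its sign. We allow $v^+=v^-$. No bit is read twice on any path. The *size* is the number of internal nodes.

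An *ROBP of length $n$ and width $w$* is a read-once program with layers $0,\dots,n$ of at most $w$ nodes each. Layer $0$ consists of the start node. The nodes of layer $i-1$ read $x_i$ and lead to layer $i$.

Such an ROBP has size at most $nw$. The skip-forward programs for which [BGZ21] prove their size bound are also read-once programs, so Theorem 1.2 covers them. Outputs are $1$ (accept) and $-1$ (reject), except that the subroutines of Section 4 may also output $0$.

**Definition 3.2.** Let $f(p)$ be the probability that a program accepts independent $\mathrm{Ber}(p)$ bits. This is a polynomial in $p$. The program's *advantage* at bias $\beta$ is $|f(\frac12+\beta)-f(\frac12-\beta)|$. It *solves the coin problem with error at most $\gamma$* if $f(\frac12+\beta)\ge1-\gamma$ and $f(\frac12-\beta)\le\gamma$.

Error at most $\gamma$ implies advantage at least $1-2\gamma$.

## 4 Coin Problem Upper Bound

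Throughout this section, $\eta\in(0,\frac12]$, $k\ge2$ is an integer, and $T=\lceil 6/\eta\rceil k^2$.

### 4.1 Odds-Amplifying Random Process

Let $X_1,\dots,X_T$ be independent steps, each equal to $1$ with probability $a$, to $-1$ with probability $b$, and to $0$ otherwise. Put $S_0=0$ and
$$S_{t+1}=\begin{cases}S_t+X_{t+1}&\text{if }|S_t|<k,\\ S_t&\text{if }|S_t|=k.\end{cases}$$
The *outcome* of the walk is $1$ if $S_T=k$, $-1$ if $S_T=-k$, and $0$ otherwise. Let $a'$ and $b'$ be the probabilities of the outcomes $1$ and $-1$.

The following facts are of classical gambler's-ruin type [Fel68, Chapter XIV]. The reflection in the first also appears in [BGZ21, Claim 4.1].

**Lemma 4.1.**

1. *$(a',b')=\lambda\cdot(a^k,b^k)$ for some $\lambda\ge0$.*
2. *If $a+b\ge\frac12$, then $a'+b'\ge1-\eta$.*

*Proof.* (1) Consider the sequences of at most $T$ steps that first reach a barrier at their last step. One that ends at $k$ has $m+k$ up-steps, $m$ down-steps and $z$ zero steps, for some $m,z\ge0$. Its probability is $a^k(ab)^m(1-a-b)^z$. Negation matches it bijectively with a sequence that ends at $-k$ and has probability $b^k(ab)^m(1-a-b)^z$. Summing over the sequences proves the claim.

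(2) By symmetry, assume $a\ge b$. Let $Y_t=S_t+k\in[0,2k]$. When $|S_t|<k$,
$$\mathbb E[Y_{t+1}^2-Y_t^2\mid S_t]=2(a-b)Y_t+(a+b)\ge\tfrac12,$$
and otherwise $Y_{t+1}=Y_t$. For every $t<T$ we have $\Pr[|S_t|<k]\ge\Pr[|S_T|<k]=1-a'-b'$. Summing over $t$ gives
$$3k^2\ \ge\ \mathbb E[Y_T^2-Y_0^2]\ \ge\ \tfrac T2(1-a'-b').$$
Hence $1-a'-b'\le6k^2/T\le\eta$. □

### 4.2 Odds-Amplifying Read-Once Branching Program

The next lemma is the clock technique of [BGZ21, Sections 4.2–4.3], written out directly for this walk.

**Lemma 4.2.** *Let $B$ be an ROBP of length $L$ and width $W$ with outputs in $\{-1,0,1\}$. There is an ROBP $\mathrm{Amp}(B)$ of length $(2k-1)TL$ and width at most $W+4k+2$ with the following property. For every $p$, on independent $\mathrm{Ber}(p)$ bits, its output is distributed as the outcome of the walk whose steps are distributed as the output of $B$.*

*Proof.* Cut the input into $T$ rounds. Cut each round into $2k-1$ blocks of $L$ bits, indexed by $j=-k+1,\dots,k-1$. The program maintains a position $c$, initially $0$.

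In a round that begins with $|c|<k$, it runs $B$ on block $c$, adds the result to $c$, and ignores the other blocks. In a round that begins with $|c|=k$, it ignores every block. After the last round it outputs $c/k$ if $|c|=k$, and $0$ otherwise. Earlier rounds determine which block is used, so each call to $B$ receives fresh independent bits. Thus $c$ follows the required walk.

It remains to count states. The layer number determines the round, the block, and the offset within the block.

- While $B$ is running on block $j$, we know that $c=j$. The program stores only the current node of $B$, which takes at most $W$ states.
- At all other times it stores a pair $(c,e)$, where the bit $e$ records whether this round's step has been taken. This takes at most $2(2k+1)$ states.

Explicitly, at the start of block $j$ the pair $(j,0)$ serves as the start node of $B$. An output $y$ of that call leads to $(j+y,1)$. The bit $e$ is reset to $0$ at the end of each round. Pairs are otherwise left unchanged. □

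### 4.3 The Logarithmic-Width Program

*Proof of Theorem 1.1.* Take $\eta=\gamma/2$ and $r=2\lceil6/\eta\rceil k^3$, so that $r\ge(2k-1)T$. Fix $k$, depending only on $\epsilon$ and $\gamma$, large enough that $k\ge r^{1/3-\epsilon/2}$. Let $\ell=\lfloor\log_r n\rfloor$. Since $r^{\ell+1}>n$, every $\beta\ge n^{-1/3+\epsilon}$ satisfies
$$\beta k^\ell\ \ge\ \beta\, n^{1/3-\epsilon/2}/k\ \ge\ n^{\epsilon/2}/k.\tag{1}$$

Let $B_0$ read one bit and output it, and let $B_{i+1}=\mathrm{Amp}(B_i)$. By Lemma 4.2, $B_\ell$ has length at most $r^\ell\le n$ and width at most $2+(4k+2)\ell=O_{\epsilon,\gamma}(\log n)$.

Let $a_i$ and $b_i$ be the probabilities that $B_i$ outputs $1$ and $-1$ on $\mathrm{Ber}(p)$ bits. We have $(a_0,b_0)=(p,1-p)$. By Lemma 4.1 and induction,
$$a_i+b_i\ge1-\eta\ge\tfrac12,\qquad (a_i,b_i)\text{ is a multiple of }\big(p^{k^i},(1-p)^{k^i}\big).$$
For $p=\frac12+\beta$, inequality (1) therefore gives
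$$b_\ell=a_\ell\Big(\frac{1-2\beta}{1+2\beta}\Big)^{k^\ell}\le e^{-2\beta k^\ell}\le e^{-2n^{\epsilon/2}/k}\le\eta$$
once $n$ is large. In the same way, $a_\ell\le\eta$ for $p=\frac12-\beta$.

In both cases, $B_\ell$ abstains or outputs the wrong sign with probability at most $2\eta=\gamma$. To finish, replace the output $0$ by $-1$, identify sinks with equal outputs, and pad to length $n$ with layers that ignore their bit. □

**Remark 4.3.** Run the walk directly on the input bits, with $\eta=\frac16$ and $k=\lceil1/\beta\rceil$. This is an ROBP of length $36k^2$ and width $2k+1$, with error at most $\frac16+e^{-2}<\frac13$. So the order $\beta^{-3}$ in Theorem 1.2 is attained, as in [BGZ21, Remark 4.6].

## 5 Coin Problem Lower Bound

### 5.1 Bounding the slope

**Lemma 5.1.** *Let $f$ be the acceptance probability of a read-once program of size $s$. For every $p\in(0,1)$,*
$$|f'(p)|^3\le sR^2,\qquad\text{where}\quad R=\frac{f(p)(1-f(p))}{p(1-p)}.$$

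*Proof.* Number the internal nodes $1,\dots,s$ in topological order. Give them independent coins $\xi_1,\dots,\xi_s\in\{0,1\}$ of mean $p$. Let the execution move from $v$ to $v^+$ if $\xi_v=1$, and to $v^-$ otherwise. No path reads an input bit twice, so every path has the same probability as it does on $\mathrm{Ber}(p)$ input.

Let $I_v$ indicate that the execution visits $v$, and let $q_v=\mathbb E I_v$. Note that $I_v$ depends only on $\xi_1,\dots,\xi_{v-1}$. For any node $u$, let $h(u)$ be the probability of acceptance when starting from $u$. Put $d_v=h(v^+)-h(v^-)$. Since $h(v)=p\,h(v^+)+(1-p)h(v^-)$, leaving $v$ changes the value of $h$ by $d_v(\xi_v-p)$. Define
$$M_t=f(p)+\sum_{v\le t}I_v\,d_v\,(\xi_v-p),\qquad 0\le t\le s.$$
This is a martingale. The sum telescopes along the path, so for every outcome of the coins,
$$M_{v-1}=h(v)\ \text{ whenever } I_v=1,\qquad\text{and}\qquad M_s=\mathbf 1[\text{accept}].\tag{2}$$

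**The slope.** Keep the numbers $p$ and $d_v$ fixed, and average the second identity in (2) over coins of a different mean $\tilde p$. This gives
$$f(\tilde p)=f(p)+(\tilde p-p)\sum_v\tilde q_v\,d_v,$$
where $\tilde q_v$, the probability of visiting $v$ under these coins, is a polynomial in $\tilde p$. Letting $\tilde p\to p$, we get
$$f'(p)=\sum_v q_vd_v.\tag{3}$$

**One execution.** Martingale increments are orthogonal, so $\operatorname{Var}M_s=p(1-p)\sum_v q_vd_v^2$. By (2), this variance is $f(p)(1-f(p))$. Hence
$$\sum_v q_vd_v^2=R.\tag{4}$$

**Two executions.** Take an independent copy $\xi',I',M'$, and let $D_t=M_t-M'_t$. Condition on the first $v-1$ coins of both copies. Since $D$ is a martingale, the conditional expectation of $|D_v|$ is always at least $|D_{v-1}|$.

The conditioning also determines whether $I_v=I'_v=1$, an event of probability $q_v^2$. On this event, (2) gives $D_{v-1}=h(v)-h(v)=0$. Then $|D_v|=|d_v|\,|\xi_v-\xi'_v|$, which has conditional expectation $2p(1-p)|d_v|$. Therefore
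$$\mathbb E|D_v|-\mathbb E|D_{v-1}|\ \ge\ 2p(1-p)\,q_v^2|d_v|.$$
Sum over $v$. We have $D_0=0$, and $\mathbb E|D_s|=2f(p)(1-f(p))$ by (2). Hence
$$\sum_v q_v^2|d_v|\le R.\tag{5}$$

By (3), Hölder's inequality with three equal exponents, (4) and (5),
$$|f'(p)|^3\le\Big(\sum_v q_v|d_v|\Big)^3\le\Big(\sum_v q_vd_v^2\Big)\Big(\sum_v q_v^2|d_v|\Big)\Big(\sum_v1\Big)\le sR^2.\qquad\square$$

Identity (3) is a form of the Margulis–Russo formula [Mar74, Rus81]. Differences of acceptance probabilities were used as edge weights in [BRRY14]. Estimates (4) and (5) are the counterparts of the second-moment and spread estimates of [PPTWZ09].

### 5.2 From slope to size and width

*Proof of Theorem 1.2.* A program with positive advantage has size $s\ge1$. As $\delta\le1$, this settles the case $\beta\ge\frac14$.

If $\beta<\frac14$, the mean value theorem gives $p\in(\frac14,\frac34)$ with $|f'(p)|=\delta/(2\beta)$. At this point $R\le\frac{1/4}{3/16}=\frac43$. Lemma 5.1 yields
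$$s\ \ge\ \frac9{16}\Big(\frac{\delta}{2\beta}\Big)^3\ \ge\ \Big(\frac{\delta}{4\beta}\Big)^3.$$

An ROBP of length $n$, width $w$ and error at most $\frac13$ has $s\le nw$ and $\delta\ge\frac13$. When $\beta\le n^{-1/3-\epsilon}$, it follows that $w\ge(12\beta)^{-3}/n\ge n^{3\epsilon}/1728$. □
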